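\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\def\Pr{\mathbb{P}}
\def\toi{\to\infty}
\def\pk{p_{k,\delta}(\alpha)}
\def\gk{g_{k,\delta}(\alpha)}
\def\qed{\hfill$\Box$\medbreak}

\begin{document}

\noindent
EXACT DATA VOLUME OF MULTIPLE TESTS WITH FEW REPLICATIONS PER NULL

\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Suppose each of many nulls is tested with $k$ replications, and false
nulls differ from true ones by a small amount $\delta$.  Chi (2008)
gave a Gaussian formula for the volume of data needed to make a
discovery at a prescribed positive false discovery rate, when $k$ is
below $\delta^{-2}$ by less than a logarithmic factor.  We prove three
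results.  (1) Under weaker assumptions, we find the exact asymptotic
volume for all $\delta^{-1}\ll k\ll\delta^{-2}$ and in the large
deviation range, where $k$ is of order $\delta^{-1}$.  (2) For
$\delta^{-1}\ll k\ll\delta^{-2}$, assuming only differentiability in
quadratic mean, we identify an explicit critical level.  On one side
of it an exact formula holds, and on the other the Gaussian formula is
wrong by an exponential factor.  This gives necessary and sufficient
conditions for the Gaussian formula.  (3) For contamination models with
polynomial tails, we find the volume for every
$1\le k\ll\delta^{-2}$.  Below a sharp threshold it is asymptotically
independent of $k$.

\section{Introduction} \label{sec:intro}
When false nulls are close to true nulls and each null can be measured
only a limited number of times, a convincing rejection is a rare event.
One can still obtain such a rejection by examining enough nulls, and the
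question is how much data this takes.  Chi (2008) formulated the
question with a conditional version of the positive false discovery rate
(pFDR) of Storey (2003).  With $k$ replications per null and a
difference $\delta$ between the parameters, the minimum data volume is
asymptotically a constant times $k/\pk$.  Here $\pk$ is the probability
that the data on one null bring its posterior probability down to
$\alpha$ or less.

Theorem 3.1 of Chi (2008) says that, for a smooth family, $\pk$ is
asymptotically the same as for a normal family with equal Fisher
information, provided
\begin{align}
  k\delta^2\to0 \quad\text{and}\quad k\delta^2\ln(1/\delta)\toi.
  \label{eq:old-range}
\end{align}
This range contains no power $k=\delta^{-t}$ with $t<2$.  That paper
reaches wider ranges for normal means and Gamma scales.  Its concluding
remarks leave open the exact rate for general families when
$\delta^{-1}\ll k\ll\delta^{-2}$, as well as the case where $k$ is of
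order $\delta^{-1}$.  The latter is the order of the smallest sample
size at which Studentized tests can control the pFDR (Chi 2007).

We consider two questions.  The first is what happens outside
\eqref{eq:old-range} for the same smooth families.  We observe that
their assumptions force the score to have exponential moments, although
only a third moment is explicitly required.  The theorems of Cram\'er
(1938), Bahadur \& Ranga Rao (1960) and Petrov (1965) therefore apply to
the score, and we transfer them to the likelihood ratio.  For a score
with nonzero skewness and $k\delta\toi$, the Gaussian formula turns out
to hold exactly when $k\delta^{3/2}\toi$.

The second question is which assumptions are really needed.  Many
models, including normal mixtures, have scores without exponential
moments, and a few extreme observations may then be the likeliest source
of a discovery.  We determine when this happens, and when the Gaussian
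formula holds, for an arbitrary family that is differentiable in
quadratic mean.

The second question has classical counterparts for sums with a fixed
summand distribution.  Zones of normal approximation were characterized
by Linnik (1961), Osipov (1972) and Rozovskii (1982), and the
combination of a tail condition with matching moments comes from that
work.  Tail criteria on the logarithmic scale are in Ledoux (1992) and
Eichelsbacher \& L\"owe (2003).  Truncation followed by tilting is used
by Feller (1969) and Hahn \& Klass (1997).  For approximations by a
normal term plus one large summand, see Nagaev (1979) and Berger et al.\
(2024).  In our problem the summand distribution changes with $\delta$,
and its tails at different $\delta$ need not be related.  Exact large
deviation theorems for general sequences (Chaganty \& Sethuraman 1993)
assume moment generating functions, which here may be infinite at the
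relevant arguments.  The closest work on likelihood ratios that we know
is that of Ermakov (2012, 2026), on the opposite regime $k\delta^2\toi$,
and that of Inglot (2020).  Inglot gives logarithmic asymptotics for
contamination models.  For unbounded scores he assumes $k\delta^2\toi$
and obtains a sufficient condition and counterexamples, with a gap
between them.

Section \ref{sec:setup} sets up the problem.  Sections
\ref{subsec:smooth} and \ref{subsec:general} answer the two questions,
Section \ref{subsec:contam} treats contamination models, and Section
\ref{subsec:power} gives the consequences for power.  Section
\ref{sec:summary} has concluding remarks, and the Appendix contains the
proofs.

\section{Preliminaries} \label{sec:setup}
We use the model and criterion of Chi (2008).  There are $N$ independent
nulls, each false with a fixed probability $a\in(0,1)$.  A null yields
$k$ i.i.d.\ observations, with density $f_0=f_{\theta_0}$ if it is true
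and $f_a=f_{\theta_0+\delta}$ if it is false.  Densities are taken with
respect to a $\sigma$-finite measure.  We write $\Pr_0,E_0$ and
$\Pr_a,E_a$ for the two cases.  The parameter is real and $\delta>0$; a
vector parameter that approaches $\theta_0$ along a ray is a special
case.

Fix $p\in(0,1)$.  The criterion asks that, with probability at least
$p$, the data admit a nonempty set of rejections in which the posterior
expected fraction of true nulls is at most $\alpha$.  This expected
fraction is an average of posterior probabilities.  Hence such a set
exists if and only if some null has posterior probability at most
$\alpha$.  For a null with observations $X_1,\ldots,X_k$, Bayes' rule
turns this condition into $S_k\ge b$, where
$$
Y_j=\ln\frac{f_a(X_j)}{f_0(X_j)},\qquad S_n=\sum_{j=1}^nY_j,\qquad
b=\ln Q_\alpha,\qquad Q_\alpha=\frac{(1-a)(1-\alpha)}{a\alpha}.
$$
We write $X$ and $Y$ for a generic $X_j$ and $Y_j$, and allow
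$Y=\pm\infty$.  The probability of the condition is
\begin{align}
  \pk=(1-a)\Pr_0(S_k\ge b)+a\Pr_a(S_k\ge b)
  =E_a\big[a+(1-a)e^{-S_k};\,S_k\ge b\big].  \label{eq:p}
\end{align}
The criterion reads $1-(1-\pk)^N\ge p$.  If $0<\pk\to0$, the least
volume $kN$ that meets it is therefore
\begin{align}
  V_*\sim\frac{k}{\pk}\ln\frac1{1-p},  \label{eq:V}
\end{align}
where $\sim$ means that the ratio tends to 1.  Each formula for $\pk$
below is thus also a formula for $V_*$.

Let $I$ be the Fisher information at $\theta_0$, and put
$$
v=kI\delta^2,\qquad
\gk=\sqrt{\frac{a(1-a)}{2\pi\alpha(1-\alpha)}}\,
\frac{\sqrt v}{b}\,e^{-b^2/(2v)}.
$$
The conclusion of Chi's theorem is $\pk\sim\gk$, which we call the
\emph{Gaussian formula}.  We will use the identities
\begin{align}
  a+(1-a)e^{-b}=\frac a{1-\alpha},\qquad
  \frac{a\,e^{b/2}}{1-\alpha}=\frac{(1-a)e^{-b/2}}{\alpha}
  =\sqrt{\frac{a(1-a)}{\alpha(1-\alpha)}}.  \label{eq:ident}
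\end{align}

\section{Statement of main results} \label{sec:main}
All limits are along a sequence of pairs $(\delta,k)$ with $\delta\to0$
and $k\delta^2\to0$.  The level $\alpha$ may vary along the sequence, as
long as $b$ stays in a compact subset of $(0,\infty)$.

\subsection{Data volume for smooth families} \label{subsec:smooth}
Let $\ell(\theta)=\ln f_\theta(X)$.

\paragraph{Assumptions.}
\begin{enumerate}
\item $\ell$ is finite near $\theta_0$ and twice differentiable at
  $\theta_0$.  The variables $Z=\dot\ell(\theta_0)$ and
  $W=\ddot\ell(\theta_0)$ satisfy $E_0Z=0$ and
  $E_0Z^2=-E_0W=I\in(0,\infty)$.
\item Define $A_\delta=A_\delta(X)$ by
  $\ell(\theta_0+\delta)-\ell(\theta_0)=\delta Z+\delta^2A_\delta/2$.
  There are positive constants $K,\delta_0,\lambda_0,\lambda$ such that
  $$
  \Pr_0\Big(\Big|\sum_{j=1}^nA_\delta(X_j)\Big|>Kn\Big)
  \le\lambda_0e^{-\lambda n},\qquad n\ge1,\quad 0<|\delta|<\delta_0.
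  $$
\end{enumerate}
These follow from the regularity conditions and Assumptions 1 and 4 of
Chi (2008), with $K=I+1$.  Assumptions 2 and 3 of that paper are not
needed.

By Lemma \ref{lemma:exp}, $\Lambda(h)=\ln E_0e^{hZ}$ is finite near 0,
and $W$ has moments of all orders.  Let
$$
h_+=\sup\{h:\Lambda(h)<\infty\},\qquad
x_+=\lim_{h\uparrow h_+}\Lambda'(h)\in(0,\infty],
$$
$$
\Lambda^*(x)=\sup_h\{hx-\Lambda(h)\},\qquad
w(h)=E_0[We^{hZ-\Lambda(h)}].
$$

\begin{theorem} \label{thm:smooth}
  Suppose Assumptions 1 and 2 hold.  Put $x=b/(k\delta)$, suppose
  $\limsup x<x_+$, and let $h>0$ solve $\Lambda'(h)=x$.  If
  $k\delta\toi$, or if $Z$ is nonlattice, then
  \begin{align}
    \pk\sim\frac{1-a}{\alpha}\,
    \frac{\exp\{-k\Lambda^*(x)+k\delta h\,w(h)/2\}}
    {h\sqrt{2\pi k\Lambda''(h)}}.  \label{eq:smooth}
  \end{align}
  If $Z$ is supported by $z_0+d\mathbb Z$ with maximal span $d$, define
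  $\omega\in[0,d)$ by $kx-k\delta w(h)/2+\omega\in kz_0+d\mathbb Z$.
  Provided $\omega$ stays bounded away from $0$ and $d$,
  \eqref{eq:smooth} holds with its right side multiplied by
  $hd\,e^{-h\omega}/(1-e^{-hd})$.
\end{theorem}

The condition on $x$ is automatic when $k\delta\toi$.  In that range we
can say exactly how far the Gaussian formula extends.

\begin{cor} \label{cor:range}
  Suppose Assumptions 1 and 2 hold and $k\delta\toi$.  Then
  \begin{align}
    \pk\sim\gk\exp\Big\{\frac{b^2}{2v}
    -k\Lambda^*\Big(\frac b{k\delta}\Big)\Big\}.  \label{eq:moderate}
  \end{align}
  If $Z$ is normal, the Gaussian formula holds.  Otherwise, let $l\ge3$
  be the least order above 2 at which $Z$ has a nonzero cumulant.  Then
  the Gaussian formula holds if and only if $k\delta^{l/(l-1)}\toi$.
\end{cor}

The bound $x_+$ cannot be raised in general.  Suppose $Z$ and $A_\delta$
are uniformly bounded, as for the logistic and Cauchy location families.
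Then $x_+$ is the essential supremum of $Z$, and
$S_k\le k\delta x_++O(k\delta^2)$.  If $\liminf x>x_+$, then eventually
$\pk=0$, and no volume of data suffices.

As an example with $x_+=\infty$, take Gamma distributions with shape
$\nu$ and scales $1$ and $1+\delta$.  Here $Z=X-\nu$, $W=\nu-2X$ and
$|A_\delta|\le C(1+X)$, so the assumptions hold.  With
$u=b/(k\nu\delta)$, we have $h=u/(1+u)$ and $w(h)=-\nu(1+2u)$.  Whenever
$\liminf k\delta>0$,
$$
\pk\sim\frac{1-a}{\alpha}\,\frac{\delta\sqrt{k\nu}}{\sqrt{2\pi}\,b}
\exp\Big\{-k\nu[u-\ln(1+u)]-\frac{b(1+2u)}{2(1+u)}\Big\}.
$$
The case $u\to0$ is Theorem 3.2 of Chi (2008), where the denominator
$\sqrt{\ln Q_\alpha}$ should read $\ln Q_\alpha$.

\subsection{Data volume for general families} \label{subsec:general}
We now replace Assumptions 1 and 2 by one-sided differentiability in
quadratic mean.
\begin{enumerate}
\item[3.] There is a function $Z$ with $I=E_0Z^2\in(0,\infty)$ such that
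  $$
  \int\Big(\sqrt{f_a}-\sqrt{f_0}-\frac\delta2Z\sqrt{f_0}\Big)^2
  =o(\delta^2).
  $$
\end{enumerate}
No higher moment, regularity of tails or common support is required.
Let $\bar F(y)=\Pr_a(Y>y)$ and, with $\ln(1/0)=\infty$, define
\begin{align}
  \beta=\inf_{y\ge v}\Big\{\frac y2+\frac vy\ln\frac1{kv\bar F(y)}\Big\},
  \qquad M(t)=E_a[e^{tY};\,Y\le\sqrt v\,].  \label{eq:beta}
\end{align}
Both quantities are computed from the distribution of a single
observation, and neither depends on $\alpha$.  The number $\beta$ is the
critical value of $b=\ln Q_\alpha$.

\begin{theorem} \label{thm:general}
  Suppose Assumption 3 holds and $k\delta\toi$.
  \begin{enumerate}
  \item[\rm(i)] If $\liminf(\beta-b)>0$, then $\ln\pk\sim-b^2/(2v)$ and
    \begin{align}
      \pk\sim\frac a{1-\alpha}\,\frac{\sqrt v}{\sqrt{2\pi}\,b}\,
      \inf_{t\ge0}e^{-tb}M(t)^k.  \label{eq:general}
    \end{align}
  \item[\rm(ii)] If $\limsup(\beta-b)<0$, then there is $\kappa>0$ such
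    that eventually $\pk\ge e^{\kappa/v}\gk$.
  \end{enumerate}
\end{theorem}

The two parts have a useful joint consequence.  If the Gaussian formula
is right merely on the logarithmic scale at one fixed value of $b$, then
the exact formula \eqref{eq:general} holds at every smaller value.  They
also lead to the following characterization.

\begin{theorem} \label{thm:iff}
  Suppose Assumption 3 holds and $k\delta\toi$.  For $0<B\le\infty$, the
  following are equivalent.
  \begin{enumerate}
  \item[\rm(a)] $\pk/\gk\to1$, uniformly for $b$ in compact subsets of
    $(0,B)$.
  \item[\rm(b)] $\liminf\beta\ge B$ and, uniformly for $c$ in compact
    subsets of $(0,B)$,
    $$
    \phi(c):=k\ln M(c/v)-\frac{c^2}{2v}-\frac c2\to0.
    $$
  \end{enumerate}
  If $k=o((k\delta)^{2r})$ for a positive integer $r$, they are also
  equivalent to the following.
  \begin{enumerate}
  \item[\rm(c)] For each $c\in(0,B)$, eventually
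    \begin{align}
      k\bar F(y)\le\exp\{-(cy-y^2/2)/v\}\quad\text{for all }y\ge v.
      \label{eq:tail}
    \end{align}
    In addition, $k\Pr_a(|Y|>v)\to0$ and, for $G$ with distribution
    $N(I\delta^2/2,I\delta^2)$,
    \begin{align}
      E_a[Y^i;\,|Y|\le v]=EG^i+o(v^i/k),\qquad i=1,\ldots,2r.
      \label{eq:match}
    \end{align}
  \end{enumerate}
\end{theorem}

Such an $r$ exists whenever $k\ge\delta^{-t}$ for some $t>1$.  In that
case one tail bound and finitely many truncated moments decide whether
the Gaussian formula is valid.

\subsection{Multiple tests for contamination} \label{subsec:contam}
Let $f_a=(1-\delta)f_0+\delta f_1$, where $f_1$ is a density that
vanishes wherever $f_0$ does.  Put $Z=f_1(X)/f_0(X)-1$, and suppose
$I=E_0Z^2\in(0,\infty)$.  Since $|\sqrt{1+\delta Z}-1|\le\delta|Z|$,
Assumption 3 holds by dominated convergence.  Write $L=\ln(1/\delta)$.
In both of the following results the score has no positive exponential
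moment, so Assumption 2 fails.

\begin{prop} \label{prop:normal}
  Let $f_0$ and $f_1$ be the densities of $N(0,1)$ and $N(\mu,1)$, with
  $\mu>0$, so that $I=e^{\mu^2}-1$.  Suppose $k\delta\toi$, and put
  $k_c=\mu^2b^2/(I\delta^2L^2)$.  If $\liminf k/k_c>1$, then
  $\pk\sim\gk$.  If $\limsup k/k_c<1$, then $\pk/\gk\toi$.
\end{prop}

For polynomial tails we obtain an exact formula on both sides of the
threshold and at the threshold itself, with no lower bound on $k$.

\begin{theorem} \label{thm:poly}
  Suppose $\Pr_0(Z>z)$ is regularly varying at infinity with index
  $-\gamma$, where $\gamma>2$.  For any $k\ge1$ with $k\delta^2\to0$,
  \begin{gather}
    \pk\sim\gk+k\,p_{1,\delta}(\alpha),  \label{eq:poly}\\
    p_{1,\delta}(\alpha)\sim
    \Big[1+\frac{a\gamma(Q_\alpha-1)}{\gamma-1}\Big]
    \frac{\Pr_0(Z>1/\delta)}{(Q_\alpha-1)^\gamma}.  \label{eq:p1}
  \end{gather}
  Put $k_c=b^2/[2(\gamma-2)I\delta^2L]$.  If $\liminf k/k_c>1$, the
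  Gaussian formula holds.  If $\limsup k/k_c<1$, then
  \begin{align}
    V_*\sim\frac1{p_{1,\delta}(\alpha)}\ln\frac1{1-p}
    =\delta^{-\gamma+o(1)}.  \label{eq:plateau}
  \end{align}
\end{theorem}

Thus replication saves no data, to first order, until $k$ is within a
logarithmic factor of $\delta^{-2}$.  An example is $f_0=N(0,1)$ and
$f_1=N(0,\sigma^2)$ with $1<\sigma^2<2$, for which
$\gamma=\sigma^2/(\sigma^2-1)$.

\subsection{Asymptotics of power} \label{subsec:power}
Consider the procedure that rejects each null with $S_k\ge b$.  By the
law of large numbers, as $N\toi$ its power and pFDR tend to
$$
{\rm power}_\infty=\Pr_a(S_k\ge b),\qquad
{\rm pFDR}_\infty=(1-a)\Pr_0(S_k\ge b)/\pk.
$$

\begin{cor} \label{cor:power}
  Under the conditions of Theorem \ref{thm:smooth} or Theorem
  \ref{thm:general}{\rm(i)},
  $$
  {\rm power}_\infty\sim(1-\alpha)\pk/a,\qquad
  {\rm pFDR}_\infty\sim\alpha.
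  $$
  Under the conditions for \eqref{eq:plateau},
  $$
  {\rm pFDR}_\infty\sim
  \frac{1-a}{1+a\gamma(Q_\alpha-1)/(\gamma-1)}<\alpha.
  $$
\end{cor}

The first two relations are those of Proposition 3.1 of Chi (2008).  In
the last case, a discovery overshoots $b$ by an amount that does not
vanish, which makes the procedure conservative.

\section{Summary and remarks} \label{sec:summary}
The Gaussian formula for the data volume can fail for two reasons.  The
moments of typical observations can differ too much from normal moments.
This leaves $\ln\pk$ unchanged to first order, and it is accounted for
by \eqref{eq:moderate} and \eqref{eq:general}.  Alternatively, atypically
large observations can become the main source of discoveries.  This
changes $\ln\pk$ to first order, and it occurs when $\ln Q_\alpha$
passes $\beta$.

Some cases remain open.  Under Assumption 3 alone, we have no exact
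formula at or beyond the critical level; Theorem \ref{thm:poly} supplies
one for a class of regular tails.  For smooth families, we do not treat
$x\ge x_+$ in general, which includes $k\delta\to0$.  Nor do we treat
lattice scores when $k\delta$ is bounded and $\omega$ approaches $0$ or
$d$.  As in Chi (2008), $a$, $f_0$ and $f_a$ are taken to be known.

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Bahadur, R. R. \& Ranga Rao, R. (1960), `On deviations of the
  sample mean', \emph{Ann. Math. Statist.} {\bf 31}, 1015--1027.
\item Baum, L. E., Katz, M. \& Read, R. R. (1962), `Exponential
  convergence rates for the law of large numbers', \emph{Trans. Amer.
  Math. Soc.} {\bf 102}, 187--199.
\item Berger, Q., Birkner, M. \& Yuan, L. (2024), `Collective vs.\
  individual behaviour for sums of i.i.d.\ random variables: appearance
  of the one-big-jump phenomenon', \emph{Ann. Fac. Sci. Toulouse Math.}
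  {\bf 33}, 1413--1485.
\item Chaganty, N. R. \& Sethuraman, J. (1993), `Strong large deviation
  and local limit theorems', \emph{Ann. Probab.} {\bf 21}, 1671--1690.
\item Chi, Z. (2007), `Sample size and positive false discovery rate
  control for multiple testing', \emph{Electron. J. Stat.} {\bf 1},
  77--118.
\item Chi, Z. (2008), `Data volume and power of multiple tests with
  small sample size per null', arXiv:0810.4071.
\item Cram\'er, H. (1938), `Sur un nouveau th\'eor\`eme-limite de la
  th\'eorie des probabilit\'es', \emph{Actualit\'es Sci. Indust.}
  {\bf 736}, 5--23.
\item Eichelsbacher, P. \& L\"owe, M. (2003), `Moderate deviations for
  i.i.d.\ random variables', \emph{ESAIM Probab. Stat.} {\bf 7},
  209--218.
\item Ermakov, M. (2012), `The sharp lower bound of asymptotic
  efficiency of estimators in the zone of moderate deviation
  probabilities', arXiv:1206.1465.
\item Ermakov, M. (2026), `Parametric statistical inference in the zone
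  of moderate deviation probabilities', arXiv:2604.24736.
\item Feller, W. (1969), `Limit theorems for probabilities of large
  deviations', \emph{Z. Wahrsch. Verw. Gebiete} {\bf 14}, 1--20.
\item Hahn, M. G. \& Klass, M. J. (1997), `Approximation of partial sums
  of arbitrary i.i.d.\ random variables and the precision of the usual
  exponential upper bound', \emph{Ann. Probab.} {\bf 25}, 1451--1470.
\item Inglot, T. (2020), `Moderate deviation theorem for the
  Neyman--Pearson statistic in testing uniformity', arXiv:2003.11771.
\item Ledoux, M. (1992), `Sur les d\'eviations mod\'er\'ees des sommes de
  variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi',
  \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 28}, 267--280.
\item Linnik, Yu. V. (1961), `Limit theorems for sums of independent
  variables taking into account large deviations. I', \emph{Teor.
  Veroyatnost. i Primenen.} {\bf 6}, 145--163.
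\item Nagaev, S. V. (1979), `Large deviations of sums of independent
  random variables', \emph{Ann. Probab.} {\bf 7}, 745--789.
\item Osipov, L. V. (1972), `On probabilities of large deviations for
  sums of independent random variables', \emph{Teor. Veroyatnost. i
  Primenen.} {\bf 17}, 320--341.
\item Petrov, V. V. (1965), `On the probabilities of large deviations
  for sums of independent random variables', \emph{Theory Probab. Appl.}
  {\bf 10}, 287--298.
\item Petrov, V. V. (1975), \emph{Sums of Independent Random Variables},
  Springer, Berlin.
\item Rozovskii, L. V. (1982), `On limit theorems on large deviations in
  narrow zones', \emph{Theory Probab. Appl.} {\bf 26}, 834--845.
\item Storey, J. D. (2003), `The positive false discovery rate: a
  Bayesian interpretation and the $q$-value', \emph{Ann. Statist.}
  {\bf 31}, 2013--2035.
\end{list}

\renewcommand{\thesection}{A}
\setcounter{subsection}{0}
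\setcounter{equation}{0}
\setcounter{lemma}{0}
\section*{Appendix: technical details}
To prove an asymptotic relation, it suffices to verify it along a
further subsequence of any given subsequence.  We may therefore assume
$b\to b_0\in(0,\infty)$.  The letter $C$ denotes constants that do not
depend on $(\delta,k)$.

\subsection{Proofs for smooth families}
The first step of the next lemma is the familiar fact that an
exponential rate in the law of large numbers requires exponential
moments; cf.\ Baum et al.\ (1962).

\begin{lemma} \label{lemma:exp}
  Under Assumptions 1 and 2, there is $\eta>0$ such that
  $$
  \sup_{0<|\delta|<\delta_0}E_0e^{\eta|A_\delta|}<\infty,\qquad
  E_0e^{\eta|W|}<\infty,\qquad E_0e^{\eta|Z|}<\infty.
  $$
  Moreover, $A_\delta\to W$ in $L^q(\Pr_0)$ for every finite $q\ge1$.
\end{lemma}

\paragraph{\it Proof.}
Write $A_\delta(X_n)$ as the difference of two consecutive partial sums.
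Assumption 2 gives
$\Pr_0(|A_\delta|>2Kn)\le2\lambda_0e^{-\lambda(n-1)}$, which proves the
first bound.  By Taylor's theorem, $A_\delta\to W$ pointwise.  Fatou's
lemma gives the second bound, and uniform integrability gives the
convergence in $L^q$.  Now fix $\delta$ of either sign with
$0<|\delta|<\delta_0$ and $\delta^2/2\le\eta$.  Since
$\delta Z=Y-\delta^2A_\delta/2$ and $E_0e^Y\le1$, the Cauchy--Schwarz
inequality yields
$$
E_0e^{\delta Z/2}\le(E_0e^Y)^{1/2}
\big(E_0e^{\delta^2|A_\delta|/2}\big)^{1/2}<\infty.
$$
The third bound follows after decreasing $\eta$.  \qed

We use the following classical theorem.  Let $\Sigma_k$ be the sum of
$k$ i.i.d.\ copies of a nondegenerate centered variable $Z$ whose
cumulant generating function $\Lambda$ is finite near 0.  Suppose
$y\to y_0\in[0,x_+)$ and $\sqrt k\,y\toi$, and let $\Lambda'(h_y)=y$.
If $y_0=0$, or if $Z$ is nonlattice, then
\begin{align}
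  \Pr(\Sigma_k\ge ky)\sim
  \frac{e^{-k\Lambda^*(y)}}{h_y\sqrt{2\pi k\Lambda''(h_y)}}.
  \label{eq:petrov}
\end{align}
If $y_0>0$, $Z$ is supported by $z_0+d\mathbb Z$ with maximal span $d$,
and $ky\in kz_0+d\mathbb Z$, the same holds with the extra factor
$h_yd/(1-e^{-h_yd})$.  The case $y_0=0$ is Cram\'er's theorem (Petrov
1975, Chapter VIII).  The case $y_0>0$ is the uniform version of the
Bahadur--Ranga Rao theorem, due to Petrov (1965).

\paragraph{\it Proof of Theorem \ref{thm:smooth}.}
As in Chi (2008), we enclose $\{S_k\ge b\}$ between two events that
involve only the score.  The new step is to bound the exceptional set
under a tilted measure.

Assume $x\to x_0\in[0,x_+)$.  Then $k\toi$, $h\to h_0\in[0,h_+)$, and
$h/x$ has a finite positive limit.  Writing $\asymp$ for equality of
orders, we get
\begin{align}
  k\delta h\asymp1,\qquad h\sqrt k\asymp v^{-1/2},\qquad
  h/\delta\asymp1/v.  \label{eq:orders}
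\end{align}
Under $\tilde\Pr$, let the observations be i.i.d.\ with density
$e^{hZ-\Lambda(h)}f_0$.  Choose $q>1$ with $qh_0<h_+$, and let $q'$ be
its conjugate exponent.  H\"older's inequality gives
$\tilde E|\xi|\le C(E_0|\xi|^{q'})^{1/q'}$ for every function $\xi$ of
one observation.  By Lemma \ref{lemma:exp}, with $\eta'=\eta/q'$,
$$
\tilde Ee^{\eta'|A_\delta|}\le C,\qquad w(h)=O(1),\qquad
\tilde EA_\delta-w(h)\to0.
$$
Put $\bar A=k^{-1}\sum_{j\le k}A_\delta(X_j)$ and, for fixed
$\epsilon\in(0,1)$, $\mathcal G=\{|\bar A-w(h)|\le\epsilon\}$.  The
inequalities of Chebyshev and Jensen give
\begin{align}
  \tilde\Pr(\mathcal G^c)=O(1/k),\qquad
  \tilde Ee^{2k\delta h|\bar A|}\le
  \big(\tilde Ee^{\eta'|A_\delta|}\big)^{2k\delta h/\eta'}=O(1).
  \label{eq:tilted}
\end{align}

Define
$$
\mathcal E=\{S_k\ge b\}=\{\Sigma_k\ge kx-k\delta\bar A/2\},\qquad
\mathcal F_\pm=\{\Sigma_k\ge ky_\pm\},
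$$
where $y_\pm=x-\delta(w(h)\pm\epsilon)/2$.  Then
$\mathcal F_-\cap\mathcal G\subset\mathcal E\cap\mathcal G\subset
\mathcal F_+$.  On $\mathcal E\cup\mathcal F_-$,
$$
\frac{d\Pr_0}{d\tilde\Pr}=e^{-k\Lambda^*(x)}e^{-h(\Sigma_k-kx)}
\le Ce^{-k\Lambda^*(x)}e^{k\delta h|\bar A|/2}.
$$
Apply \eqref{eq:tilted} and H\"older's inequality with exponents $4$ and
$4/3$.  As $h$ is bounded,
\begin{align}
  \Pr_0\big((\mathcal E\cup\mathcal F_-)\cap\mathcal G^c\big)
  =O(k^{-3/4})\,e^{-k\Lambda^*(x)}
  =o\Big(\frac{e^{-k\Lambda^*(x)}}{h\sqrt k}\Big).  \label{eq:bad}
\end{align}

Since $\delta/x=k\delta^2/b\to0$, we have $y_\pm\sim x$,
$h_{y_\pm}\sim h$ and $\sqrt k\,y_\pm\toi$.  Also $(\Lambda^*)'(x)=h$,
and $(\Lambda^*)''$ is bounded near $x_0$.  Hence
$$
k\Lambda^*(y_\pm)=k\Lambda^*(x)-k\delta h(w(h)\pm\epsilon)/2
+O(k\delta^2).
$$
If $x_0=0$ or $Z$ is nonlattice, apply \eqref{eq:petrov} to
$\mathcal F_\pm$, use \eqref{eq:bad}, and let $\epsilon\downarrow0$.
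The result is
\begin{align}
  \Pr_0(\mathcal E)\sim
  \frac{\exp\{-k\Lambda^*(x)+k\delta h\,w(h)/2\}}
  {h\sqrt{2\pi k\Lambda''(h)}}.  \label{eq:P0}
\end{align}
If $Z$ is lattice and $x_0=0$, the extra factor in the theorem tends to
1.  If $Z$ is lattice and $x_0>0$, then $k\delta$ is bounded.  For small
$\epsilon$, the condition on $\omega$ makes both $\mathcal F_\pm$ equal
almost surely to $\{\Sigma_k\ge kx-k\delta w(h)/2+\omega\}$.  The
lattice form of \eqref{eq:petrov} then gives \eqref{eq:P0} with the
stated factor.

In all cases $\Pr_0(\mathcal E)\asymp\sqrt v\,e^{-k\Lambda^*(x)}$.  Let
$t=h/\delta$.  By \eqref{eq:orders} and \eqref{eq:tilted},
\begin{align*}
  \Pr_a(S_k\ge b+\epsilon)&\le e^{-(t-1)(b+\epsilon)}E_0e^{tS_k}\\
  &=e^{b+\epsilon-t\epsilon}\,e^{-k\Lambda^*(x)}\,
  \tilde Ee^{k\delta h\bar A/2}=o(\Pr_0(\mathcal E)).
\end{align*}
Thus $e^b\Pr_0(\mathcal E)\le\Pr_a(\mathcal E)\le
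(e^{b+\epsilon}+o(1))\Pr_0(\mathcal E)$, and so
$\Pr_a(\mathcal E)\sim e^b\Pr_0(\mathcal E)$.  Since
$1-a+ae^b=(1-a)/\alpha$, the theorem follows from \eqref{eq:p}.  \qed

\paragraph{\it Proof of Corollary \ref{cor:range}.}
As $x\to0$, we have $h\sim x/I$, $\Lambda''(h)\to I$ and $w(h)\to-I$.
Therefore $k\delta h\,w(h)=-b+o(1)$ and
$h\sqrt{k\Lambda''(h)}\sim b/\sqrt v$.  With \eqref{eq:ident}, this
gives \eqref{eq:moderate}.  If $Z$ is normal, the exponent there is
zero.  Otherwise $l$ exists because $\Lambda$ is analytic near 0.  If
$\kappa_l$ is the corresponding cumulant, then $h=x/I+O(x^{l-1})$ and
$$
\Lambda^*(x)=\frac{x^2}{2I}-\frac{\kappa_lx^l}{l!\,I^l}+O(x^{l+1}).
$$
The exponent in \eqref{eq:moderate} is thus
$(1+o(1))\kappa_lb^l/(l!\,I^lk^{l-1}\delta^l)$.  It tends to 0 if and
only if $k^{l-1}\delta^l\toi$.  \qed

\subsection{Proofs for general families}
In this subsection Assumption 3 holds, $k\delta\toi$, and $\Pr,E$ stand
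for $\Pr_a,E_a$.  Put
$$
U=Y/v,\qquad U_j=Y_j/v,\qquad \tau=\frac1{kv}=\frac{I\delta^2}{v^2}.
$$
Then $\tau\to0$ and $k\tau=1/v\toi$.

\begin{lemma} \label{lemma:dqm}
  $E[U;|U|\le1]=o(\tau)$, $E[U^2;|U|\le1]\sim\tau$, and
  $E[|U|^3\wedge1]=o(\tau)$.
\end{lemma}

\paragraph{\it Proof.}
Let $D=(\sqrt{f_a}-\sqrt{f_0})/\delta$.  Assumption 3 implies that
$D^2\to Z^2f_0/4$ in $L^1$, that $Y/\delta\to Z$ in $\Pr_0$-probability,
and that $\int|f_a-f_0|\to0$.  In particular, the law of $Y/\delta$
under $\Pr_a$ converges to that of $Z$ under $\Pr_0$.

Put $\xi=e^{-Y/2}-1$.  On $\{f_a>0\}$ we have $\xi^2f_a=\delta^2D^2$,
and
\begin{align}
  Y^2\wedge1\le C\xi^2,\qquad
  \big|Y\mathbf 1\{|Y|\le1\}+2\xi\big|\le C\xi^2.  \label{eq:xi}
\end{align}
These inequalities follow from Taylor's theorem for $|Y|\le1$, and from
$|\xi|\ge1-e^{-1/2}$ for $|Y|>1$.  The first one gives, for each $K>0$,
\begin{align}
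  \limsup\delta^{-2}E[Y^2\wedge1;\,|Y|>K\delta]
  \le CE_0[Z^2;\,|Z|\ge K].  \label{eq:ui}
\end{align}
The right side tends to 0 as $K\toi$.  Since $\delta/v\to0$,
\eqref{eq:ui} and the convergence in law give
$E[Y^2;|Y|\le v]\sim I\delta^2$, which is the second claim.  For the
third, bound $|U|^3\wedge1$ by $(K\delta/v)^3=o(\tau)$ when
$|Y|\le K\delta$, and by $(Y^2\wedge1)/v^2$ otherwise.

Finally, $E\xi=-\frac12\delta^2\int D^2=O(\delta^2)$, so \eqref{eq:xi}
gives $E[Y;|Y|\le1]=O(\delta^2)$.  By \eqref{eq:ui},
$E[|Y|;v<|Y|\le1]=o(\delta^2/v)$.  As $v\to0$, the first claim follows.
\qed

For $1\le T<\infty$, possibly depending on $(\delta,k)$, let
$$
m_T(c)=E[e^{cU};\,U\le T],\qquad \psi_T(c)=\ln m_T(c).
$$
Note that $M(c/v)=m_T(c)$ when $T=v^{-1/2}$.

\begin{lemma} \label{lemma:tilt}
  Suppose that, for a constant $c_0>0$,
  \begin{align}
    E[e^{c_0U};\,1<U\le T]=o(\tau).  \label{eq:hyp}
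  \end{align}
  Then, uniformly for $c$ in compact subsets of $(0,c_0)$,
  \begin{align}
    \psi_T(c)/\tau\to c^2/2,\qquad \psi_T'(c)/\tau\to c,\qquad
    \psi_T''(c)/\tau\to1.  \label{eq:psi}
  \end{align}
  Further, let $n\sim k$, $y\to y_0\in(0,c_0)$ and
  $R=\inf_{c\ge0}e^{-cy/v}m_T(c)^n$.  The infimum is eventually attained
  at a point that tends to $y_0$, and $v\ln R\to-y_0^2/2$.  For
  $s\in\{0,1\}$,
  \begin{align}
    E\Big[e^{-s(S_n-y)};\,S_n\ge y,\ \max_{j\le n}U_j\le T\Big]
    \sim\frac{\sqrt v}{\sqrt{2\pi}\,y}\,R.  \label{eq:trunc}
  \end{align}
\end{lemma}

For $T=1$, condition \eqref{eq:hyp} holds with every $c_0$.

\paragraph{\it Proof.}
For $0\le i\le3$ and $c$ in a compact subset of $(0,c_0)$, the function
$|u|^ie^{cu}$ is at most $C$ on $u<-1$ and at most $Ce^{c_0u}$ on $u>1$.
Since $\Pr(|U|>1)=o(\tau)$, the region $|U|>1$ contributes $o(\tau)$ to
$E[|U|^ie^{cU};U\le T]$.  Expanding on $|U|\le1$ and using Lemma
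\ref{lemma:dqm}, we obtain
\begin{gather*}
  m_T(c)=1+c^2\tau/2+o(\tau),\qquad m_T'(c)=c\tau+o(\tau),\qquad
  m_T''(c)=\tau+o(\tau),\\
  E[|U|^3e^{cU};\,U\le T]=o(\tau).
\end{gather*}
This proves \eqref{eq:psi}.  The equation $n\psi_T'(c)=y/v$ therefore
eventually has a solution $c\to y_0$.  By convexity, this $c$ is a
minimizer over $[0,\infty)$, and
$v\ln R=-cy+nv\psi_T(c)\to-y_0^2/2$.

Under $\tilde\Pr$, let the $U_j$ be i.i.d., with density
$e^{cu}\mathbf 1\{u\le T\}/m_T(c)$ relative to the law of $U$.  Then
$\Xi=(S_n-y)/v$ has mean 0 and variance
$\sigma^2=n\psi_T''(c)\sim1/v$.  Each $U_j$ has third absolute central
moment $o(\tau)$.  By the Berry--Esseen inequality, the distribution
function of $\Xi/\sigma$ is uniformly within
$o(n\tau/\sigma^3)=o(1/\sigma)$ of the standard normal distribution
function $\Phi$.  With $c'=c+sv$, the left side of \eqref{eq:trunc}
equals $R$ times
\begin{align*}
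  \tilde E[e^{-c'\Xi};\,\Xi\ge0]
  &=\int_0^\infty c'e^{-c'u}\,\tilde\Pr(0\le\Xi\le u)\,du\\
  &=\int_0^\infty c'e^{-c'u}\big[\Phi(u/\sigma)-\tfrac12\big]\,du
  +o(1/\sigma)\sim\frac1{\sqrt{2\pi}\,c'\sigma}.
\end{align*}
This proves \eqref{eq:trunc}.  \qed

To check \eqref{eq:hyp} we use integration by parts.  For $T_1\le T_2$
and $c>0$,
\begin{align}
  E[e^{cU};\,T_1<U\le T_2]\le e^{cT_1}\Pr(U>T_1)
  +\int_{T_1}^{T_2}ce^{cu}\,\Pr(U>u)\,du.  \label{eq:parts}
\end{align}

\paragraph{\it Proof of Theorem \ref{thm:general}{\rm(i)}.}
Choose constants $b_0<c_0<B<\liminf\beta$.  By \eqref{eq:beta},
eventually
\begin{align}
  \bar F(y)\le\tau\exp\{-(By-y^2/2)/v\},\qquad y\ge v.  \label{eq:Fbound}
\end{align}
Fix $\rho\in(0,b_0)$ so small that $B'=B-\rho/2>c_0$.  Let $J$ be the
number of $j\le k$ with $Y_j>\rho$.

We first treat $J=0$.  For $1\le u\le\rho/v$, \eqref{eq:Fbound} gives
$\Pr(U>u)\le\tau e^{-B'u}$, and Lemma \ref{lemma:dqm} gives
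$\Pr(U>u)\le\Pr(U>1)=o(\tau)$.  By \eqref{eq:parts} and dominated
convergence, \eqref{eq:hyp} holds for $T=\rho/v$, and hence for
$T=v^{-1/2}$.  Again by \eqref{eq:parts}, uniformly for $0\le c\le c_0$,
$$
0\le k\,[m_{\rho/v}(c)-M(c/v)]\le Cv^{-1}e^{-(B'-c_0)/\sqrt v}\to0.
$$
So $m_{\rho/v}(c)^k\sim M(c/v)^k$ uniformly near $b_0$, where both
minimizers lie.  Lemma \ref{lemma:tilt} now shows that, for
$s\in\{0,1\}$,
\begin{align}
  E[e^{-s(S_k-b)};\,S_k\ge b,\ J=0]\sim
  \frac{\sqrt v}{\sqrt{2\pi}\,b}\inf_{t\ge0}e^{-tb}M(t)^k
  =e^{-(b_0^2/2+o(1))/v}.  \label{eq:J0}
\end{align}
By \eqref{eq:p} and \eqref{eq:ident}, it remains to prove
\begin{align}
  \limsup v\ln\Pr(S_k\ge b,\ J\ge1)<-b_0^2/2.  \label{eq:J1}
\end{align}

Let $H(y)=B(y\wedge B)-(y\wedge B)^2/2$ for $y\ge0$.  This function is
nondecreasing and concave with $H(0)=0$, so it is subadditive.  By
\eqref{eq:Fbound} and monotonicity of $\bar F$, we have
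$k\bar F(y)\le v^{-1}e^{-H(y)/v}$ for $y\ge\rho$.  Fix an integer $j_0$
with $j_0H(\rho)\ge B^2/2$.  Then
$$
\Pr\Big(\max_{j\le k}Y_j>B\Big)+\Pr(J\ge j_0)
\le k\bar F(B)+(k\bar F(\rho))^{j_0}\le e^{-(B^2/2+o(1))/v},
$$
so these two events can be discarded.

Cover $(\rho,B]$ by finitely many intervals $(y,y+\epsilon]$ with
$y\ge\rho$.  Fix $1\le j<j_0$ and left endpoints $y_1,\ldots,y_j$, and
put $z=\sum y_i\ge\rho$.  Consider the event that $S_k\ge b$, $J=j$, and
the $j$ values above $\rho$, in order of occurrence, lie in the
corresponding intervals.  Its probability is at most
$$
\prod_{i=1}^j\big(k\bar F(y_i)\big)\cdot
\Pr\Big(S_{k-j}\ge b-z-j\epsilon,\ \max_{i\le k-j}Y_i\le\rho\Big).
$$
Estimate the last factor by Lemma \ref{lemma:tilt} if
$b_0-z-j\epsilon>0$, and by 1 otherwise.  The lower limit of $-v$ times
the logarithm of the whole expression is then at least
\begin{align*}
  H(z)+\tfrac12(b_0-z-j\epsilon)_+^2
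  &\ge H(z\wedge b_0)+\tfrac12(b_0-z)_+^2-b_0j\epsilon\\
  &=\tfrac12b_0^2+(B-b_0)(z\wedge b_0)-b_0j\epsilon\\
  &\ge\tfrac12b_0^2+(B-b_0)\rho-b_0j_0\epsilon.
\end{align*}
For small $\epsilon$ this exceeds $b_0^2/2$.  The number of choices of
$j,y_1,\ldots,y_j$ is finite and fixed, so \eqref{eq:J1} follows.  \qed

\paragraph{\it Proof of Theorem \ref{thm:general}{\rm(ii)}.}
We have $\pk\ge a\Pr(S_k\ge b)$ and $v\ln\gk\to-b_0^2/2$.  It therefore
suffices to find, within any subsequence, a further one along which
\begin{align}
  \limsup\{-v\ln\Pr(S_k\ge b)\}<b_0^2/2.  \label{eq:lower}
\end{align}
Choose $B\in(0,b_0)$ with $\beta<B$ eventually.  There is then $y\ge v$,
depending on $(\delta,k)$, such that
$$
\bar F(y)>\tau\exp\{-(By-y^2/2)/v\}.
$$
The function $By-y^2/2$ is largest at $B$, so the inequality survives
replacing $y$ by $y\wedge B$.  We may thus assume $y\to y_0\in[0,B]$.
Since $\bar F(y)\le\Pr(U>1)=o(\tau)$, the inequality also forces
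$y/v\toi$.

Let $j\ge1$ be an integer with $jv\to0$.  Then $j/k=jv\tau\to0$.
Require exactly $j$ of the $Y_i$ to exceed $y$, and all the others to be
at most $v$.  Since $\binom kj\ge(k/j)^j$ and $k\tau/j=1/(jv)\ge1$
eventually,
$$
\Pr(S_k\ge b)\ge e^{-j(By-y^2/2)/v}\,
\Pr\Big(S_{k-j}\ge b-jy,\ \max_{i\le k-j}U_i\le1\Big).
$$
We evaluate the last factor by Lemma \ref{lemma:tilt} with $T=1$.  If
$y_0>0$, take $j=1$.  The left side of \eqref{eq:lower} is at most
$$
By_0-\tfrac12y_0^2+\tfrac12(b_0-y_0)^2=\tfrac12b_0^2-(b_0-B)y_0.
$$
If $y_0=0$, take $j=\lceil(b_0-B)/y\rceil$.  Then $jv\to0$ and
$jy\to b_0-B$, and the left side of \eqref{eq:lower} is at most
$$
B(b_0-B)+\tfrac12B^2=\tfrac12b_0^2-\tfrac12(b_0-B)^2.
$$
In both cases \eqref{eq:lower} holds.  \qed

\paragraph{\it Proof of Theorem \ref{thm:iff}.}
By Theorem \ref{thm:general}(ii), applied to subsequences, (a) implies
$\liminf\beta\ge B$.  We may therefore assume this inequality when
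comparing (a) and (b).  Let $b\to b_0\in(0,B)$.  Completing the square
in \eqref{eq:general} and using \eqref{eq:ident} gives
\begin{align}
  \ln\frac{\pk}{\gk}=\Delta(b)+o(1),\qquad
  \Delta(b)=\inf_{c\ge0}\Big\{\frac{(c-b+v/2)^2}{2v}+\phi(c)\Big\}.
  \label{eq:Delta}
\end{align}
The proof of Theorem \ref{thm:general}(i) shows that Lemma
\ref{lemma:tilt} applies with $T=v^{-1/2}$ and any $c_0<B$.  Hence the
infimum is attained at a point $c_*\to b_0$, and
\begin{align}
  \phi(c_*)\le\Delta(b)\le\phi(b-v/2).  \label{eq:squeeze}
\end{align}
Thus (b) implies (a).

Conversely, assume (a) and let $c\to c_1\in(0,B)$.  The right inequality
in \eqref{eq:squeeze} gives $\phi(c)\ge\Delta(c+v/2)\to0$.  Next put
$b'=\psi_T'(c)/\tau$, which tends to $c_1$ by \eqref{eq:psi}.  By
convexity, $c$ is the minimizer that defines $\Delta(b')$.  So
$\phi(c)\le\Delta(b')\to0$, and (b) follows.

Now suppose $k=o((k\delta)^{2r})$, that is, $k\tau^r\to0$.  The variable
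$\Gamma=G/v$ is normal with mean $1/(2k)=v\tau/2$ and variance $\tau$.
For bounded $c\ge0$,
$$
k\ln Ee^{c\Gamma}=\frac{c^2}{2v}+\frac c2,\qquad
E[\Gamma^{2r}e^{c|\Gamma|}]=O(\tau^r)=o(1/k).
$$
Since $Ee^{c\Gamma}\to1$, the condition on $\phi$ in (b) is equivalent
to
\begin{align}
  k\Big\{M(c/v)-\sum_{i=0}^{2r-1}\frac{c^i}{i!}E\Gamma^i\Big\}\to0
  \quad\text{locally uniformly on }(0,B).  \label{eq:polyn}
\end{align}

Assume (c).  Since $v\le1$ eventually, \eqref{eq:tail} gives
$\liminf\beta\ge B$.  For each $c'\in(0,B)$, it also gives
$k\Pr(U>u)\le e^{1/2-c'u}$ on $[1,v^{-1/2}]$.  As $k\Pr(U>1)\to0$,
\eqref{eq:parts} and dominated convergence yield
\begin{align}
  kE[e^{cU};\,1<U\le v^{-1/2}]\to0,\qquad 0<c<B.  \label{eq:small}
\end{align}
Moreover $k\Pr(U<-1)\to0$, and \eqref{eq:match} with $i=2r$ gives
$kE[U^{2r};|U|\le1]\to0$.  Expanding $e^{cU}$ on $|U|\le1$ and using
\eqref{eq:match} proves \eqref{eq:polyn}, and hence (b).

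Finally, assume (b).  Given $c\in(0,B)$, choose $s>0$ with $c+2rs<B$.
Take the forward difference of order $2r$ and step $s$ in
\eqref{eq:polyn}.  It annihilates the polynomial and leaves
$$
kE[e^{cU}(e^{sU}-1)^{2r};\,U\le v^{-1/2}]\to0.
$$
The integrand is nonnegative.  Restricting it to $U>1$, to $|U|\le1$ and
to $U<-1$, we obtain \eqref{eq:small} and
$$
kE[U^{2r};\,|U|\le1]\to0,\qquad kE[e^{cU};\,U<-1]\to0.
$$
The first of these is \eqref{eq:match} for $i=2r$.  By Taylor's theorem,
\eqref{eq:polyn} now implies
$$
-k\Pr(|U|>1)+\sum_{i=1}^{2r-1}\frac{c^i}{i!}\,
k\big(E[U^i;|U|\le1]-E\Gamma^i\big)\to0,\qquad 0<c<B.
$$
Polynomials of bounded degree that tend to 0 on an interval have
coefficients that tend to 0.  This proves all of (c) except
\eqref{eq:tail}.

For \eqref{eq:tail}, fix $c<c'<B$.  Eventually $\beta>c'$, so uniformly
for $y\ge\sqrt v$,
$$
k\bar F(y)\le v^{-1}e^{-(c'-c)/\sqrt v}\,e^{-(cy-y^2/2)/v}
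=o(1)\,e^{-(cy-y^2/2)/v}.
$$
Combining this with \eqref{eq:small}, we get, uniformly for
$v\le y\le\sqrt v$,
$$
k\bar F(y)\le e^{-cy/v}\,kE[e^{cU};\,1<U\le v^{-1/2}]+k\bar F(\sqrt v)
=o(1)\,e^{-cy/v}.
$$
These two bounds give \eqref{eq:tail}.  \qed

\subsection{Proofs for contamination models}
We keep the notation $U$, $\tau$ and $m_T$.  Now $e^Y=1+\delta Z$, with
$E_0Z=0$.

\begin{lemma} \label{lemma:contam}
  Let $2<q\le3$, $E_0|Z|^q<\infty$ and $k(\delta/v)^q\to0$.  Then
  $\Pr_a(U>1)=O((\delta/v)^q)$.  If also
  $kE_a[e^{c_0U};1<U\le T]\to0$, then \eqref{eq:hyp} holds, and
  uniformly for $0\le c\le c_0$,
  $$
  k\ln m_T(c)=\frac{c^2}{2v}+\frac c2+o(1).
  $$
\end{lemma}

\paragraph{\it Proof.}
Put $\zeta=\delta Z$ and $t=c/v$.  For $v\le1$,
$$
\Pr_a(U>1)\le E_0[1+\zeta;\,\zeta>v]\le2E_0|\zeta/v|^q,
$$
which is the first claim.  Next,
$$
\Big|(1+\zeta)^{t+1}\mathbf 1\{1+\zeta\le e^v\}
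-1-(t+1)\zeta-\tfrac12t(t+1)\zeta^2\Big|\le C|\zeta/v|^q.
$$
Indeed, for $|\zeta|\le v/2$ Taylor's theorem bounds the left side by
$C|\zeta/v|^3$, and for $|\zeta|>v/2$ each term is at most
$C|\zeta/v|^2$ in absolute value.  Taking $E_0$ and adding the
contribution of $1<U\le T$ gives
$$
m_T(c)=1+\frac1k\Big(\frac{c^2}{2v}+\frac c2+o(1)\Big).
$$
Taking the logarithm and multiplying by $k$ adds an error
$O(k\tau^2)=O(k(\delta/v)^4)=o(1)$.  Finally, \eqref{eq:hyp} holds
because $1/k=v\tau$.  \qed

\paragraph{\it Proof of Proposition \ref{prop:normal}.}
For $y>0$, the event $Y>y$ is the event $X>x_y$, where
$\mu x_y=\ln(1+(e^y-1)/\delta)+\mu^2/2$.  Also $\bar F(y)$ lies between
$1-\Phi(x_y)$ and $1-\Phi(x_y-\mu)$.  If $y$ is bounded and
$|\ln y|=o(L)$, it follows that
\begin{align}
  -\ln\bar F(y)\sim\frac{L^2}{2\mu^2}=\frac{b^2}{2v}\cdot\frac k{k_c}.
  \label{eq:lognormal}
\end{align}
Both $\ln k$ and $\ln(kv)$ are $O(L)$.

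Suppose $\limsup k/k_c<1$.  Taking $y=b$ in \eqref{eq:beta} gives
$\beta\le(b/2)(1+k/k_c)+o(1)$, and Theorem \ref{thm:general}(ii)
applies.

Suppose $\liminf k/k_c>1$.  Then $1/v=O(L^2)$, so \eqref{eq:lognormal}
applies with $y=v$.  For some $B>b_0$, eventually
$k\bar F(v)\le e^{-B^2/(2v)}$.  Hence
$\beta\ge\inf_{y>0}\{y/2+B^2/(2y)\}=B$, and
$$
kE_a[e^{BU};\,1<U\le v^{-1/2}]\le e^{B/\sqrt v-B^2/(2v)}\to0.
$$
Moreover $E_0|Z|^3<\infty$ and $k(\delta/v)^3=\delta/(Iv^2)\to0$.  By
Lemma \ref{lemma:contam}, condition (b) of Theorem \ref{thm:iff} holds.
\qed

\paragraph{\it Proof of Theorem \ref{thm:poly}.}
Let $\pi_\delta=\Pr_0(Z>1/\delta)=\delta^{\gamma+o(1)}$, so that
$k\pi_\delta\to0$.  For $y>0$ and $z=e^y-1$, regular variation and
Karamata's theorem give
\begin{align}
  \frac{\Pr_0(Y>y)}{\pi_\delta}\to z^{-\gamma},\qquad
  \frac{\Pr_a(Y>y)}{\pi_\delta}
  =\frac{E_0[1+\delta Z;\,\delta Z>z]}{\pi_\delta}
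  \to z^{-\gamma}\Big(1+\frac{\gamma z}{\gamma-1}\Big).  \label{eq:rv}
\end{align}
The tails are monotone and the limits are continuous.  So the
convergence is locally uniform, and it also holds with $Y\ge y$.  This
proves \eqref{eq:p1}.

Fix $2<q<\min(\gamma,3)$, $c_0=2b_0$ and $\kappa=b_0^2/(2\gamma+2)$.
Choose $\rho\in(0,b_0)$ with $c_0\rho/\kappa<q-2$, and let $J$ be the
number of $j\le k$ with $Y_j>\rho$.

First consider $J\ge1$, and let $\Pr$ be either $\Pr_0$ or $\Pr_a$.  By
\eqref{eq:rv}, $\Pr(J\ge2)=O((k\pi_\delta)^2)=o(k\pi_\delta)$.  Also
$$
\Pr(S_k\ge b,\,J=1)=k\Pr\Big(Y_k>\rho,\ Y_k\ge b-S_{k-1},\
\max_{j<k}Y_j\le\rho\Big).
$$
Subadditivity of the squared Hellinger distance gives
$$
E_0(e^{S_{k-1}/2}-1)^2\le kE_0(e^{Y/2}-1)^2\le v\to0.
$$
Hence $S_{k-1}\to0$ in $\Pr_0$-probability.  The two laws of the first
$k-1$ observations merge in total variation, so the same is true under
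$\Pr_a$.  In addition, $\Pr(\max_{j<k}Y_j>\rho)\to0$.  Condition on the
first $k-1$ observations.  The conditional probability is at most
$\Pr(Y>\rho)=O(\pi_\delta)$, so \eqref{eq:rv} and bounded convergence
yield
\begin{align}
  \Pr(S_k\ge b,\,J\ge1)\sim k\Pr(Y\ge b).  \label{eq:jump}
\end{align}
Thus $J\ge1$ contributes $(1+o(1))kp_{1,\delta}(\alpha)$ to $\pk$.

The remaining contribution is
$p'=E_a[a+(1-a)e^{-S_k};\,S_k\ge b,\,J=0]$.  Passing to a subsequence,
we may assume that $v\ge\kappa/L$ throughout or that $v<\kappa/L$
throughout.

If $v\ge\kappa/L$, then $k\delta\toi$ and
$$
e^{c_0\rho/v}\,k(\delta/v)^q\le\delta^{q-2-c_0\rho/\kappa+o(1)}\to0.
$$
So both parts of Lemma \ref{lemma:contam}, and hence Lemma
\ref{lemma:tilt}, apply with $T=\rho/v$.  Completing the square as in
\eqref{eq:Delta} and \eqref{eq:squeeze}, with $m_T(c)$ in place of
$M(c/v)$, gives $p'\sim\gk$.

If $v<\kappa/L$, put $k'=\lceil\kappa/(I\delta^2L)\rceil\ge k$ and
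$v'=k'I\delta^2\sim\kappa/L$.  Let $t=b/v'$ and
$m=E_a[e^{tY};Y\le\rho]$.  The preceding case applies to $(\delta,k')$
and gives $k'\ln m=b^2/(2v')+O(1)$.  In particular, $m\ge1$ eventually.
By Markov's inequality,
$$
p'\le e^{-tb}m^k\le e^{-tb}m^{k'}=e^{-b^2/(2v')+O(1)}
=\delta^{\gamma+1+o(1)}.
$$
In this case also
$\gk\le Ce^{-b^2L/(2\kappa)}=\delta^{\gamma+1+o(1)}$.  Both quantities
are $o(\pi_\delta)$, and \eqref{eq:poly} follows.

To compare the two terms in \eqref{eq:poly}, note that
$$
\frac{\gk}{k}\asymp\delta^2v^{-1/2}e^{-b^2/(2v)}
=\delta^{\,2+(1+o(1))(\gamma-2)k_c/k},\qquad
p_{1,\delta}(\alpha)=\delta^{\gamma+o(1)}.
$$
The first term dominates if $\liminf k/k_c>1$, and the second dominates
if $\limsup k/k_c<1$.  In the latter case \eqref{eq:V} gives
\eqref{eq:plateau}.  \qed

\subsection{Proof for the asymptotics of power}
\paragraph{\it Proof of Corollary \ref{cor:power}.}
The relation $\Pr_a(S_k\ge b)\sim e^b\Pr_0(S_k\ge b)$ was shown in the
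proof of Theorem \ref{thm:smooth}.  Under Theorem \ref{thm:general}(i),
it follows from \eqref{eq:J0} with $s=0,1$ and from \eqref{eq:J1}.
Together with \eqref{eq:p}, it gives the first two claims.

Under the conditions for \eqref{eq:plateau}, the preceding proof shows
that $p'=o(k\pi_\delta)$.  By \eqref{eq:jump},
$$
{\rm pFDR}_\infty\sim(1-a)\Pr_0(Y\ge b)/p_{1,\delta}(\alpha),
$$
and \eqref{eq:rv} gives the stated expression.  It is less than $\alpha$
because $1+a(Q_\alpha-1)=(1-a)/\alpha$ and $\gamma/(\gamma-1)>1$.  \qed

\end{document}
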